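# SHARP EFFICIENCY BOUNDS FOR VIRTUAL-TRANSITION TEMPORAL-DIFFERENCE LEARNING WITHOUT DETAILED BALANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual-transition temporal-difference (TD) learning fits a regression by pairing training examples along a Markov chain. For reversible chains, a relative error $\eta$ in the induced weighting is known to inflate covariance by at most $1/(1-\eta^2)$ over generalized least squares (GLS). We remove reversibility and determine the worst case of the entire covariance spectrum. For every chain and every spectrum of weighting errors, the maximal attainable inflation spectra form, in hyperbolic coordinates, an explicit Horn polytope. This gives the best possible bound for every monotone spectral criterion, including a Bloomfield–Watson–Knott inequality for nonsymmetric weights. For stationary chains with discount $\gamma$, the optimal uniform factor is $(1+\eta\gamma)^2/[(1-\eta^2)(1-\gamma^2)]$, and we find the exact factor for each number of examples. The proof converts the question into a gyroscopic eigenvalue problem and characterizes the spectra of that problem.

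## 1 INTRODUCTION

Correlated target errors can make ordinary least squares inefficient. TD learning offers a remedy that requires no matrix inversion: it corrects each residual using the residual of a partner drawn from a Markov chain (Pan et al., 2025). Anonymous (2027) apply this idea to autoregressive PDE models. Their Theorem 4.2 bounds the covariance of TD by $1/(1-\eta^2)$ times that of GLS.

That theorem assumes detailed balance, which makes the weighting symmetric. The stronger classical bounds on least-squares efficiency assume symmetry too. Directed pairings, such as pairing each window with its successor, fall outside these results.

We ask exactly how much efficiency an arbitrary pairing can lose, and in how many directions at once. We make three contributions.

First, we characterize all maximal inflation spectra for any given pairing (Theorem 4.1). Sharp determinant, trace, and majorization bounds follow (Corollary 4.2).

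Second, we obtain the optimal replacement for $1/(1-\eta^2)$, for each chain and each eigenvalue (Theorem 4.3). We also compute the worst covariance factor over all stationary chains on $n$ examples (Proposition 4.4).

Third, we fix the noise covariance as well as the chain. The majorization bounds then remain tight within a factor of three, a constant that is optimal for general weightings (Theorem 4.5).

## 2 Background and related work

### 2.1 TD as a weighted estimator

Let $P$ be a transition matrix on $n$ examples, $d$ a positive sampling distribution, $D=\operatorname{diag}(d)$, and $\gamma\in[0,1)$. The linear TD fixed point solves $X^\top S(XW^\top-Y)=0$ with $S=D(I-\gamma P)$. Pan et al. (2025) show that it equals GLS when $S$ is proportional to the inverse error covariance. Its fitted values are an oblique projection of the targets, a viewpoint due in policy evaluation to Scherrer (2010) and earlier work cited there.

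### 2.2 Efficiency under an imperfect weighting

**Symmetric weights.** The factor $1/(1-\eta^2)$ is the Kantorovich constant. Bloomfield & Watson (1975) and Knott (1975) found the sharp determinant bound. Bartmann & Bloomfield (1981) connect inefficiency to canonical correlations, and Drury (2002) studies the canonical correlations compatible with a given spectrum. Drury et al. (2002) survey this literature. We claim no novelty for the symmetric case.

**Nonsymmetric weights.** For a fixed whitened weighting, the largest inflation over designs is governed by the operator angle of Gustafson (1968). The generalized Wielandt inequality controls how one angle changes with the inner product (Bauer & Householder, 1960; Lin & Sinnamon, 2012). Combined with a two-dimensional sector estimate, it gives another route to our upper bound on the *largest* eigenvalue. Our main result concerns all eigenvalues jointly and includes a converse. It uses all the matrix phases of $S$, in the sense of Wang et al. (2020).

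**Horn problems.** The closest additive result describes the singular values of an off-diagonal block of a Hermitian matrix (Li & Poon, 2004; Fomin et al., 2005, Theorem 1.7). Real versions of such problems are treated by O'Shea & Sjamaar (2000) and Paradan (2023). Our converse borrows semistable flags from Klyachko (1998), their use in fixed-point arguments from Kapovich et al. (2009), and a perturbation device from nonlinear Perron–Frobenius theory (Lemmens & Nussbaum, 2012). To our knowledge, the two central steps, Propositions B.1 and C.2, are new.

## 3 Asymmetry, mismatch, and inflation

We use the statistical model of Anonymous (2027).

**Assumption 3.1 (Fixed-design linear model).** We observe $Y=XW_\star^\top+E\in\mathbb R^{n\times q}$, where $X\in\mathbb R^{n\times p}$ has rank $p$. Given $X$, the errors are centered and $\operatorname{Cov}(\operatorname{vec}E)=\Omega\otimes C$, with $C\succ0$ and $\Omega\succeq0$.

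Let $S$ be any fixed real $n\times n$ matrix whose symmetric part is positive definite. Write
$$H=\tfrac12(S+S^\top)\succ0,\qquad K=\tfrac12(S-S^\top).$$
This covers every chain with stationary $d$, since then $H\succeq(1-\gamma)D$. Detailed balance gives $K=0$. Define
$$L=(X^\top SX)^{-1}X^\top S,\qquad V_S=LCL^\top,\qquad V_{\rm GLS}=(X^\top C^{-1}X)^{-1}.$$
The TD estimator $LY$ and the GLS estimator are conditionally unbiased. Their covariances are $\Sigma_S=\Omega\otimes V_S$ and $\Sigma_{\rm GLS}=\Omega\otimes V_{\rm GLS}$. They coincide if $p=n$, so assume $1\le p<n$ and set $m=\min(p,n-p)$.

Spectra are listed in decreasing order unless stated otherwise, and vector inequalities are entrywise.

**Asymmetry.** The skew matrix $H^{-1/2}KH^{-1/2}$ has eigenvalues $\pm\mathrm i\sinh\tau_j$, with $\tau_1\ge\dots\ge\tau_{\lfloor n/2\rfloor}\ge0$, and an extra zero if $n$ is odd. Put $\tau=(\tau_1,\dots,\tau_m)$ and $\sigma=\tanh\tau_1$. These depend on neither $C$ nor the entries of $X$.

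**Mismatch.** Let $h_1\ge\dots\ge h_n>0$ be the eigenvalues of $C^{1/2}HC^{1/2}$. For $j\le m$, put
$$\alpha_j=\log h_j,\qquad \beta_j=-\log h_{n+1-j},\qquad \mu_j=\tfrac12(\alpha_j+\beta_j)\ge0.$$

**Inflation.** The eigenvalues $\kappa_1\ge\dots\ge\kappa_p$ of $V_{\rm GLS}^{-1}V_S$ are at least one, and $\kappa_j=1$ for $j>m$ (Appendix A.1). Define $t\in[0,\infty)^m$ by $\kappa_j=\cosh^2t_j$.

Finally, let $\lambda(Z)$ denote the spectrum of $Z$. For decreasing vectors of equal length, define
$$\operatorname{Horn}(a^1,\dots,a^k)=\{\lambda(Z_1+\dots+Z_k):\ Z_i\text{ Hermitian},\ \lambda(Z_i)=a^i\}.$$
This is a convex polytope described by explicit linear inequalities (Klyachko, 1998; Knutson & Tao, 1999; Fulton, 2000).

## 4 Statistical Efficiency and Rollout Risk

### 4.1 Efficiency under an arbitrary virtual transition

**Theorem 4.1 (All maximal inflation spectra).** *Fix $S$, $p$, and $h_1\ge\dots\ge h_n>0$, and let*
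$$\mathcal P=\tfrac12\operatorname{Horn}(\tau,\tau,\alpha,\beta)\subset\mathbb R^m .$$

*(a) For every $C$ with mismatch spectrum $h$ and every design $X$, there is $z\in\mathcal P$ with $t\le z$.*

*(b) For every $z\in\mathcal P$, there are a covariance $C$ with mismatch spectrum $h$ and a design $X$ such that $t=z$.*

All points of $\mathcal P$ have the same coordinate sum, so none dominates another. Thus $\mathcal P$ is exactly the set of maximal attainable vectors $t$. The worst case of any coordinatewise nondecreasing function of $t$ is its supremum over $\mathcal P$. Many criteria have a closed-form answer.

**Corollary 4.2 (Nonsymmetric Bloomfield–Watson–Knott inequality).** *For every increasing convex $\phi$ on $[0,\infty)$ and every $k\le m$,*
$$\sum_{j\le k}\phi(t_j)\le\sum_{j\le k}\phi(\tau_j+\mu_j).\tag{1}$$
*In particular,*
$$\frac{\det V_S}{\det V_{\rm GLS}}\le\prod_{j\le m}\cosh^2(\tau_j+\mu_j),\qquad \operatorname{tr}(V_{\rm GLS}^{-1}V_S)\le p+\sum_{j\le m}\sinh^2(\tau_j+\mu_j).$$
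*For each $S,p,h$, one pair $(C,X)$ attains all these bounds simultaneously.*

When $K=0$, the determinant factors reduce to the classical $(h_j+h_{n+1-j})^2/(4h_jh_{n+1-j})$.

We next impose the matching hypothesis of Anonymous (2027) on the quadratic form of $S$ alone. Define
$$\kappa(\eta,\sigma)=\frac{(1+\eta\sigma)^2}{(1-\eta^2)(1-\sigma^2)}=1+\frac{(\eta+\sigma)^2}{(1-\eta^2)(1-\sigma^2)}.$$

**Theorem 4.3 (Near-GLS covariance without detailed balance).** *Suppose that, for some $c>0$ and $\eta\in[0,1)$,*
$$(1-\eta)cC^{-1}\preceq H\preceq(1+\eta)cC^{-1}.\tag{2}$$
*Then*
$$\Sigma_{\rm GLS}\preceq\Sigma_S\preceq\kappa(\eta,\sigma)\,\Sigma_{\rm GLS}.\tag{3}$$
*More generally, for each $k\le m$,*
$$\kappa_k\le\cosh^2\Big(\operatorname{artanh}\eta+\tfrac12\min_{i+j=k+1}(\tau_i+\tau_j)\Big).\tag{4}$$
*For every $S,p,\eta,k$, equality in (4) holds for some $X$ and some $C$ satisfying (2). In particular, the factor in (3) is optimal for every $S$.*

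Setting $\sigma=0$ recovers the earlier theorem. The next result bounds $\sigma$ from the cycles of the chain. Set
$$\sigma_N(\gamma)=\max\Big\{\frac{\gamma|\sin\varphi|}{|1-\gamma e^{\mathrm i\varphi}|}:\ \varphi=\frac{2\pi j}{k},\ 0\le j<k\le N\Big\}.$$

**Proposition 4.4 (Exact factor over stationary chains).** *Suppose that $d$ is stationary and every simple directed cycle of $P$ has length at most $N\le n$. Then $\sigma\le\sigma_N(\gamma)\le\gamma$, and some such chain has $\sigma=\sigma_N(\gamma)$. Hence the optimal factor in (3) over stationary chains on $n$ examples is $\kappa(\eta,\sigma_n(\gamma))$. Its supremum over $n$ is*
$$\frac{(1+\eta\gamma)^2}{(1-\eta^2)(1-\gamma^2)}.$$

The sharpness statements so far allow $C$ to vary. The partial-sum bounds also have the right order for each individual $C$.

**Theorem 4.5 (A fixed chain and a fixed covariance).** *For every $S$, $C$, $p$, and $k\le m$,*
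$$\frac13\sum_{j\le k}(\tau_j+\mu_j)\ \le\ \max_X\sum_{j\le k}t_j\ \le\ \sum_{j\le k}(\tau_j+\mu_j).$$
*Neither constant can be improved uniformly over weightings with $H\succ0$.*

### 4.2 Consequences for rollout prediction

Let $p=q$, $W_\star=A_\star$, and $\Delta=\widehat A-A_\star$. The first-order rollout error at horizon $T$ is $\sum_{k<T}A_\star^{T-1-k}\Delta A_\star^kz_0$. Write $r_{T,S}$ and $r_{T,\rm GLS}$ for its conditional mean squared norm under the two estimators.

**Corollary 4.6 (Prediction and rollout risk).** *Under (2), the risk $\mathbb E[\|(\widehat W-W_\star)x\|_2^2\mid X]$ of TD at any fixed $x$ is at most $\kappa(\eta,\sigma)$ times that of GLS. When $p=q$,*
$$r_{T,\rm GLS}\le r_{T,S}\le\kappa(\eta,\sigma)\,r_{T,\rm GLS}.$$
*This factor is optimal for every $S$ and every horizon.*

### 4.3 Local nonlinear extension

Let $\mathbf f(\theta)$ be a twice continuously differentiable vector of training predictions. Assume that its Jacobian $J_\theta$ has full column rank at $\theta_\star$. With $\mathcal S=I_q\otimes S$ and targets $\mathbf f(\theta_\star)+z$, the TD equation is
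$$J_\theta^\top\mathcal S\,[\mathbf f(\theta)-\mathbf f(\theta_\star)-z]=0.$$
Its $\theta$-derivative at $(\theta_\star,0)$ is $J_\star^\top\mathcal SJ_\star$, which is invertible because $H\succ0$. The implicit function theorem gives a local solution whose derivative at $z=0$ is $(J_\star^\top\mathcal SJ_\star)^{-1}J_\star^\top\mathcal S$.

Take $z=\epsilon\xi$, with $\xi$ bounded, centered, and of covariance $\Gamma\succ0$. The solution then has covariance $\epsilon^2V_{\mathcal S}+o(\epsilon^2)$, where $V_{\mathcal S}$ is computed from $(\mathcal S,\Gamma,J_\star)$ in place of $(S,C,X)$. All the upper bounds of Section 4.1 therefore apply to this leading covariance. The value of $\sigma$ is unchanged, and $\Gamma$ need not be separable.

## 5 Examples

Throughout the rest of the paper, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**A directed cycle.** For the directed six-cycle with uniform sampling and $\gamma=1/2$, we have $\sigma=1/2$. At $\eta=0$ the worst inflation is $4/3$, so the reversible bound fails. At $\eta=1/5$ it is $121/72$, against $25/24$ for a reversible chain.

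**Forward-adjacent pairing.** Anonymous (2027) also test a rule that pairs each window with the next and uses the supervised loss at the last window. With $T\ge2$ windows per trajectory and uniform sampling, the blocks of $S$ are proportional to $I_T-\gamma Z$, where $Z$ is the nilpotent shift. For the block $I_T-\gamma Z$ and real $x$, the tridiagonal matrix $xH+\mathrm iK$ has eigenvalues $x-\gamma\sqrt{1+x^2}\cos\frac{\pi j}{T+1}$. It is singular exactly at $x=\pm\sinh\tau_j$, and at $x=0$ for odd $T$. Thus (3) holds, sharply, with
$$\sigma=\gamma\cos\frac{\pi}{T+1}.$$

**One asymmetry parameter can inflate two directions.** A directed three-cycle together with an absorbing state has $\tau=(\tau_1,0)$. In the normalized coordinates of Appendix A.1, $S=(I_2+\sinh\tau_1J)\oplus I_2$. Take $C=I_4$ and $X^\top=(I_2,\ \sqrt{\cosh\tau_1}\,I_2)$. Direct multiplication gives
$$V_S=\tfrac12I_2,\qquad V_{\rm GLS}=(1+\cosh\tau_1)^{-1}I_2,\qquad t_1=t_2=\tau_1/2 .$$
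This attains (4) for $k=2$. It also shows that (1) cannot be strengthened to $t_j\le\tau_j+\mu_j$.

## 6 Conclusion

Two spectra determine the worst-case efficiency of linear TD: the asymmetry of the pairing and the mismatch of its symmetric part. In the coordinates $t_j=\operatorname{arcosh}\sqrt{\kappa_j}$, they combine exactly as eigenvalues of Hermitian matrices do under addition.

**Limitations and future directions.** Theorem 4.1 identifies the maximal spectra but does not say which smaller ones occur. For a fixed nonsymmetric $S$ and fixed $C$, we determine the partial sums only within a factor of three. The analysis assumes a fixed design, and the rollout and nonlinear statements are first order.

---

Appendix A collects standard tools, Appendix B solves the gyroscopic eigenvalue problem, and Appendix C proves the results of Section 4.

## A Preliminaries

### A.1 Normalization and oblique projections

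The substitution
$$(S,C,X)\mapsto(H^{-1/2}SH^{-1/2},\ H^{1/2}CH^{1/2},\ H^{1/2}X)$$
preserves $V_S,V_{\rm GLS},\tau,h$ and is bijective on pairs $(C,X)$. Except in the proof of Proposition 4.4, we therefore assume $S=I+K$. The eigenvalues of $C$ are then $h_1,\dots,h_n$.

Write $\ell(M)$ for the vector of log singular values of $M$. In an orthonormal basis adapted to its range, a real projection $\Pi$ of rank $p$ has the form $\begin{pmatrix}I&B\\0&0\end{pmatrix}$. Define $s(\Pi)\in[0,\infty)^m$ by letting $\sinh s_j$ be the singular values of $B$.

**Lemma A.1 (Normal form).** *Let $s=s(\Pi)$ and $\Lambda=\operatorname{diag}(s)$.*

*(i) The nonzero singular values of $\Pi$ are $\cosh s_j$ and $p-m$ ones.*

*(ii) The matrix of inner products between orthonormal bases of $\operatorname{ran}\Pi$ and $\ker\Pi$ has singular values $\tanh s_j$.*

*(iii) The reflection $R=2\Pi-I$ is orthogonally similar to*
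$$\begin{pmatrix}0&e^{\Lambda}\\e^{-\Lambda}&0\end{pmatrix}\oplus(\pm I_{n-2m}),\tag{5}$$
*with the plus sign if $p>m$. In particular, the first $m$ entries of $\ell(R)$ are $s$.*

*Proof.* A singular value decomposition of $B$ splits $\Pi$ into blocks $\begin{pmatrix}1&\sinh s_j\\0&0\end{pmatrix}$ and an identity or zero block. This gives (i). In each $2\times2$ block, the range and kernel are spanned by $(1,0)$ and $(\tanh s_j,-\operatorname{sech}s_j)$, giving (ii).

The corresponding block of $R$ has skew part $\sinh s_j\,J$ and a symmetric part with eigenvalues $\pm\cosh s_j$. The same holds for $\begin{pmatrix}0&e^{s_j}\\e^{-s_j}&0\end{pmatrix}$. A rotation matches the symmetric parts and fixes $J$, giving (iii). □

For a design $X$, the matrix $\Pi=XL$ projects onto $\operatorname{col}X$ along $\ker X^\top S$. Put $\Pi_C=C^{-1/2}\Pi C^{1/2}$. Then $\Pi_C\Pi_C^\top=C^{-1/2}XV_SX^\top C^{-1/2}$, whose nonzero eigenvalues are $\kappa_1,\dots,\kappa_p$. Lemma A.1 justifies the definition of $t$ in Section 3 and gives
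$$t=s(\Pi_C)=\text{the first $m$ entries of }\ell(C^{-1/2}RC^{1/2}).\tag{6}$$

### A.2 Horn sets

We use two published results.

**(H1)** $\operatorname{Horn}(a^1,\dots,a^k)$ equals the set of vectors $\ell(M_1\cdots M_k)$, where the $M_i$ are real invertible matrices with $\ell(M_i)=a^i$ (Alekseev et al., 2001, Theorem 4.2; the complex case is due to Klyachko).

**(H2)** For decreasing $a,a',b\in\mathbb R^r$, we have $b\in\operatorname{Horn}(a,a')$ if and only if $\sum b_j=\sum a_j+\sum a'_j$ and
$$\sum_{l\le N}b_{k_l}\le\sum_{l\le N}a_{i_l}+\sum_{l\le N}a'_{j_l}\tag{7}$$
for every *Horn triple*. This is a triple of increasing sequences $(i_l),(j_l),(k_l)$ in $\{1,\dots,r\}$, of length $N<r$, whose partitions $(i_l-l),(j_l-l),(k_l-l)$ have positive Littlewood–Richardson coefficient.

For such a triple, the associated Schubert varieties always meet. Explicitly, take complete flags in $\mathbb C^r$ with $\dim\mathcal A_i=\dim\mathcal B_i=r+1-i$ and $\dim\mathcal C_i=i$. Then some $N$-dimensional subspace $F$ satisfies, for all $l$,
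$$\dim(F\cap\mathcal A_{i_l})\ge N+1-l,\quad \dim(F\cap\mathcal B_{j_l})\ge N+1-l,\quad \dim(F\cap\mathcal C_{k_l})\ge l.\tag{8}$$
See Klyachko (1998) and Fulton (2000).

By definition, Horn sets are symmetric in their arguments and positively homogeneous. They also satisfy
$$\operatorname{Horn}(a^1,a^2,a^3,a^4)=\bigcup_{y\in\operatorname{Horn}(a^1,a^2)}\operatorname{Horn}(y,a^3,a^4).\tag{9}$$

**Lemma A.2 (Truncation).** *Let $b\in\operatorname{Horn}(a^1,\dots,a^k)\subset\mathbb R^r$ and $m\le r$. Let $c^i\in\mathbb R^m$ be decreasing, with $a^i_j\le c^i_j$ for $j\le m$. Then $(b_1,\dots,b_m)\le z$ for some $z\in\operatorname{Horn}(c^1,\dots,c^k)$.*

*Proof.* Compress the summands to the span of the top $m$ eigenvectors of their sum. By interlacing, the $i$th compression has spectrum at most $c^i$. Raise its eigenvalues to $c^i$, keeping its eigenvectors. The sum increases in the semidefinite order. □

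## B A Gyroscopic Eigenvalue Problem

The eigenvalues of $A$ *relative to* $B\succ0$ are those of $B^{-1}A$. A bar denotes entrywise conjugation. For $A,B\succ0$, the identity $A+B=A(A^{-1}+B^{-1})B$ gives
$$\det(A+B)=\det A\,\det B\,\det(A^{-1}+B^{-1}).\tag{10}$$

**Proposition B.1 (Stiffness and frequency spectra).** *For decreasing $a,b\in\mathbb R^r$, the following are equivalent.*

*(i) $b\in\operatorname{Horn}(a,a)$.*

*(ii) There is a Hermitian $A$ with eigenvalues $e^{a_j}$ such that $A+\bar A$ has eigenvalues $e^{b_j}$ relative to $A^{-1}+\bar A^{-1}$.*

*(iii) There are a real symmetric $Q$ with eigenvalues $e^{b_j}$ and a real skew $G$ such that*
$$\det(w^2I+\mathrm iwG-Q)=\prod_j(w^2-e^{2a_j}).$$

Condition (iii) says that the system $\ddot y+G\dot y+Qy=0$ has frequencies $e^{a_j}$.

### B.1 Proof that (ii) and (iii) are equivalent

We show that both are equivalent to the following statement.

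(∗) On a real Euclidean space of dimension $2r$, there are a skew operator $\Xi$ with eigenvalues $\pm\mathrm ie^{a_j}$ and an $r$-dimensional subspace $\mathcal L$ such that $\Xi\mathcal L\perp\mathcal L$ and the form $\|\Xi y\|^2$ on $\mathcal L$ has eigenvalues $e^{b_j}$.

In orthonormal bases of $\mathcal L^\perp\oplus\mathcal L$, such an operator satisfies
$$\Xi=\begin{pmatrix}G&B\\-B^\top&0\end{pmatrix},\qquad \det(wI+\mathrm i\Xi)=\det(w^2I+\mathrm iwG-BB^\top).$$
The form on $\mathcal L$ is $B^\top B$. Taking $Q=BB^\top$, or conversely $B=Q^{1/2}$, shows that (∗) and (iii) are equivalent.

Given (ii), view $\mathbb C^r$ as a real space with inner product $\operatorname{Re}x^*y$. Put $\Xi=\mathrm iA$ and $\mathcal L=A^{-1/2}\mathbb R^r$. Then $\Xi\mathcal L\perp\mathcal L$. For $y=A^{-1/2}x$ with $x$ real,
$$2\|y\|^2=x^\top(A^{-1}+\bar A^{-1})x,\qquad 2\|\Xi y\|^2=x^\top(A+\bar A)x.\tag{11}$$
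This proves (∗).

Given (∗), put $A=(-\Xi^2)^{1/2}$ and $\mathcal J=\Xi A^{-1}$. The operator $\mathcal J$ is orthogonal, commutes with $A$, and squares to $-I$. Since $\Xi\mathcal L\perp\mathcal L$, the subspace $A^{1/2}\mathcal L$ is orthogonal to its image under $\mathcal J$. An orthonormal basis of this subspace identifies it with $\mathbb R^r$, the whole space with $\mathbb C^r$, and $\mathcal J$ with $\mathrm i$. Then $A$ is Hermitian with eigenvalues $e^{a_j}$, and (11) gives (ii). □

### B.2 Proof that (ii) implies (i)

The trace condition follows from (10). Fix a Horn triple. Let $\mathcal A_i$ and $\mathcal B_i$ be spanned by eigenvectors $i,\dots,r$ of $A$ and $\bar A$, respectively. Let $\mathcal C_i$ be spanned by the top $i$ eigenvectors of $A+\bar A$ relative to $A^{-1}+\bar A^{-1}$. Choose $F$ as in (8), and write $M_F$ for the compression of $M$ to $F$.

For $M\succ0$, the Schur complement formula gives $(M^{-1})_F\succeq(M_F)^{-1}$. Combining this with (10) gives the middle inequality in
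$$\prod_le^{b_{k_l}}\le\frac{\det(A+\bar A)_F}{\det(A^{-1}+\bar A^{-1})_F}\le\det A_F\,\det(\bar A)_F\le\prod_le^{a_{i_l}+a_{j_l}}.$$
The outer inequalities follow from (8) and the Courant–Fischer theorem. This is (7), so (H2) gives (i). □

### B.3 Proof that (i) implies (ii)

List the numbers $e^{a_j}$ as $u_1\le\dots\le u_r$ and the numbers $e^{-b_j}$ as $v_1\le\dots\le v_r$. Then $\prod_ju_j^2v_j=1$. We fix suitable flags and then search for an inner product in which they are eigenflags of a solution.

**Step 1: choosing flags.** For a complete flag $\mathcal F=(0=F_0\subset\dots\subset F_r=\mathbb C^r)$, a positive vector $x$, and a subspace $W$, define
$$\pi(\mathcal F,x,W)=\prod_{j:\ F_j+W\ne F_{j-1}+W}x_j .$$
The omitted indices are those at which $\dim(F_j\cap W)$ increases. Call a triple of flags *semistable* if
$$\pi(\mathcal F,u,W)\,\pi(\mathcal F',u,W)\,\pi(\mathcal F'',v,W)\le1\quad\text{for all }W.\tag{12}$$

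A semistable triple exists. By (i), there are Hermitian matrices with $Z_1+Z_2+Z_3=0$ and eigenvalues $\log u,\log u,\log v$. Take their eigenflags in increasing order. By Courant–Fischer, $\operatorname{tr}(Z_1)_W$ is at most the sum of $\log u_j$ over the omitted indices. Hence $\log\pi(\mathcal F,u,W)\le\operatorname{tr}(Z_1)_{W^\perp}$. Adding the three such inequalities proves (12).

Next, summation by parts gives
$$\log\pi(\mathcal F,x,W)=\sum_j\log x_j-\dim W\,\log x_r+\sum_{j<r}\dim(F_j\cap W)\log\frac{x_{j+1}}{x_j}.$$
For increasing $x$ and fixed $\dim W$, this is nondecreasing in each intersection dimension. Violation of (12) is therefore a Zariski-closed condition on the flags and $W$. Grassmannians are projective, so the triples admitting a violating $W$ also form a Zariski-closed set. This set is proper by the previous paragraph.

Represent flags by the successive column spans of invertible matrices. The triples $(M,\bar M,M'')$ with $M''$ real are a real form of the complex vector space of matrix triples. No nonzero polynomial vanishes on all of them. We can thus fix a semistable triple with $\mathcal F'=\bar{\mathcal F}$ and $\mathcal F''$ real.

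**Step 2: a monotone map.** For a positive semidefinite Hermitian form $g$ and a subspace $F$, define the Hermitian form $g^F(z)=\min_{y\in F}g(z+y)$. The map $g\mapsto g^F$ is monotone, and it is continuous on positive definite forms. It also preserves decreasing limits, because two infima can be interchanged. Set
$$\mathcal T_{\mathcal F,x}(g)=\sum_{j\le r}x_j\,(g^{F_{j-1}}-g^{F_j})=x_1g+\sum_{j<r}(x_{j+1}-x_j)\,g^{F_j}.\tag{13}$$

Let $W=\ker g$, and give $\mathbb C^r/W$ the inner product $g$. The differences $g^{F_{j-1}}-g^{F_j}$ represent mutually orthogonal projections of rank zero or one, which sum to the identity. Thus $\mathcal T_{\mathcal F,x}(g)$ represents a positive definite operator on $\mathbb C^r/W$ whose eigenvalues are the factors of $\pi(\mathcal F,x,W)$. The form $\mathcal T_{\mathcal F,1/x}(g)$ represents its inverse.

With $\theta=2/u_1$, define
$$\Phi=\mathcal T_{\mathcal F,u}+\mathcal T_{\bar{\mathcal F},u},\qquad \Psi=\mathcal T_{\mathcal F,1/u}+\mathcal T_{\bar{\mathcal F},1/u},\qquad \Theta=\mathcal T_{\mathcal F'',v}\circ\Phi,$$
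$$f(g)=\Theta(g)+\theta g-\Psi(g).$$
By (13), the maps $\Phi$ and $\mathcal T_{\mathcal F'',v}$ are nonnegative combinations of maps $g\mapsto g^F$. So is
$$\theta g-\Psi(g)=\sum_{j<r}(u_j^{-1}-u_{j+1}^{-1})(g^{F_j}+g^{\bar F_j}).$$
Consequently, $f$ preserves positive semidefiniteness, is monotone, is continuous on definite forms, and preserves decreasing limits. By the choice of flags, it sends forms with real matrices to forms with real matrices.

**Step 3: approximate eigenvectors.** For $\epsilon>0$, consider the map
$$g\mapsto\frac{f(g)+\epsilon I}{\operatorname{tr}(f(g)+\epsilon I)}$$
on the nonempty compact convex set of real forms with trace one and $g\succeq\epsilon I/(\operatorname{tr}f(I)+r\epsilon)$. Since $g\preceq I$ implies $f(g)\preceq f(I)$, it maps this set into itself. Brouwer's theorem gives a real $g_\epsilon\succ0$ of trace one with
$$f(g_\epsilon)+\epsilon I=\nu_\epsilon g_\epsilon,\qquad 0<\nu_\epsilon\le\operatorname{tr}f(I)+r\epsilon.\tag{14}$$
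Pass to a sequence $\epsilon\to0$ along which $g_\epsilon\to g_0\ne0$ and $\nu_\epsilon\to\nu$. The limit $g_0$ may be singular.

We claim that $\nu\le\theta$. For each $\delta>0$, eventually $g_\epsilon\preceq g_0+\delta I$, so $\nu g_0\preceq f(g_0+\delta I)$. Letting $\delta\downarrow0$ yields
$$\Theta(g_0)\succeq\Psi(g_0)+(\nu-\theta)g_0.\tag{15}$$
The forms $\Phi(g_0),\Psi(g_0),\Theta(g_0)$ all have kernel $W=\ker g_0$. On $\mathbb C^r/W$, Step 2 and (10) give
$$\frac{\det\Theta(g_0)}{\det\Psi(g_0)}=\pi(\mathcal F'',v,W)\,\frac{\det\Phi(g_0)}{\det\Psi(g_0)}=\pi(\mathcal F'',v,W)\,\pi(\mathcal F,u,W)\,\pi(\bar{\mathcal F},u,W)\le1.$$
If $\nu>\theta$, then (15) would make this ratio exceed one. This proves the claim.

**Step 4: an exact solution.** Choose a real $g_\epsilon$-orthonormal basis. Let $A_\epsilon$ and $\Theta_\epsilon$ be the matrices of $\mathcal T_{\mathcal F,u}(g_\epsilon)$ and $\Theta(g_\epsilon)$ in this basis. The matrix of $\mathcal T_{\bar{\mathcal F},u}(g_\epsilon)$ is then $\bar A_\epsilon$. By Step 2, $A_\epsilon$ has eigenvalues $u$, and $\Theta_\epsilon$ has eigenvalues $v$ relative to $A_\epsilon+\bar A_\epsilon$. By (14),
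$$0\prec\Theta_\epsilon\preceq A_\epsilon^{-1}+\bar A_\epsilon^{-1}+(\nu_\epsilon-\theta)I.$$

These matrices are bounded, so a subsequence converges to a pair $(A,\Theta_0)$ with the same two spectral properties. Since $\nu\le\theta$, we have $0\prec\Theta_0\preceq A^{-1}+\bar A^{-1}$. Moreover, (10) and $\prod u_j^2v_j=1$ give
$$\det\Theta_0=\det(A+\bar A)\prod_jv_j=\det(A^{-1}+\bar A^{-1}).$$
Hence $\Theta_0=A^{-1}+\bar A^{-1}$, which proves (ii). □

## C Proofs of the Efficiency Results

### C.1 A matched symmetric part

Let $s\in[0,\infty)^m$ and $\rho=\operatorname{diag}(\tanh s_j)$. For real skew $m\times m$ matrices $K_1,K_2$, put
$$S_0=\begin{pmatrix}I+K_1&0\\2\rho&I+K_2\end{pmatrix},\qquad \hat\rho=\begin{pmatrix}0&\rho\\\rho&0\end{pmatrix},\qquad \hat K=K_1\oplus K_2.\tag{16}$$
The symmetric part of $S_0$ is $H_0=I+\hat\rho\succ0$.

**Lemma C.1 (Triangular weightings are gyroscopic).** *If $S_0$ has asymmetry parameters $\tau'_1,\dots,\tau'_m$, then*
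$$\det\big[w^2(I+\hat\rho)+2\mathrm iw\hat K-(I-\hat\rho)\big]=\det H_0\prod_{j\le m}(w^2-e^{2\tau'_j})(w^2-e^{-2\tau'_j}).\tag{17}$$

*Proof.* Let $K_0$ be the skew part of $S_0$. For real $x=\sinh y$, the matrix
$$xH_0+\mathrm iK_0=\begin{pmatrix}xI+\mathrm iK_1&(x-\mathrm i)\rho\\(x+\mathrm i)\rho&xI+\mathrm iK_2\end{pmatrix}$$
has determinant $\det H_0\prod_j(x^2-\sinh^2\tau'_j)$. Since $|x\pm\mathrm i|=\cosh y$, a diagonal unitary conjugation turns it into $\sinh y\,I+\cosh y\,\hat\rho+\mathrm i\hat K$. Multiplying by $2w$, where $w=e^y$, gives the matrix in (17). Finally,
$$4w^2(\sinh^2y-\sinh^2\tau'_j)=(w^2-e^{2\tau'_j})(w^2-e^{-2\tau'_j}).$$
Thus (17) holds for all $w>0$, and hence as a polynomial identity. □

**Proposition C.2 (The cost of asymmetry).** *Let $S=I+K$. For every design, $2s(XL)\le y$ for some $y\in\operatorname{Horn}(\tau,\tau)$. Every $y\in\operatorname{Horn}(\tau,\tau)$ equals $2s(XL)$ for some design.*

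*Proof.* **Upper bound.** Put $s=s(XL)$. By Lemma A.1(ii), there are $n\times m$ matrices $U,V$ with orthonormal columns in $\operatorname{col}X$ and $\ker X^\top S$, respectively, such that $U^\top V=\rho$. We have $U^\top SV=0$. Since $S+S^\top=2I$, also $V^\top SU=2\rho$. Hence $[U,V]^\top S[U,V]$ has the form (16).

Interlacing for the compression of $\mathrm iK$ to the complex span of $[U,V]$ gives $\tau'\le\tau$. Multiply the matrix in (17) on both sides by $H_0^{-1/2}$. The result has the form in Proposition B.1(iii), with $r=2m$ and $Q=(I+\hat\rho)^{-1}(I-\hat\rho)$. The eigenvalues of $Q$ are $e^{\pm2s_j}$, and the frequencies are $e^{\pm\tau'_j}$. After sorting each list,
$$(2s,-2s)\in\operatorname{Horn}\big((\tau',-\tau'),(\tau',-\tau')\big).$$
Lemma A.2 gives the required $y$.

**Attainment.** Let $2s\in\operatorname{Horn}(\tau,\tau)$. Then $s\ge0$ because $\tau\ge0$. Proposition B.1 with $r=m$ gives $Q,G$ with frequencies $e^{\tau_j}$. After an orthogonal conjugation, $Q=\operatorname{diag}(e^{2s_j})=(I+\rho)(I-\rho)^{-1}$. In (16), take
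$$K_1=K_2=\tfrac12(I-\rho)^{1/2}G(I-\rho)^{1/2}.$$
The matrix in (17) preserves the subspaces $\{(x,-x)\}$ and $\{(x,x)\}$. On the first it acts as
$$N(w)=(I-\rho)^{1/2}(w^2I+\mathrm iwG-Q)(I-\rho)^{1/2},$$
and on the second as $-w^2N(-1/w)$. The roots of its determinant are therefore $\pm e^{\tau_j}$ and $\pm e^{-\tau_j}$. Lemma C.1 gives $\tau'=\tau$.

Choose a real skew $K_3$ of size $n-2m$ such that $I+K_3$ has the remaining parameters $\tau_j$, $j>m$. By the normal form of real skew matrices, two weightings of equal size with equal asymmetry parameters are congruent. Hence
$$[U,V,Z]^\top S\,[U,V,Z]=S_0\oplus(I+K_3)$$
for some real invertible $[U,V,Z]$. Taking symmetric parts shows that $U,V,Z$ each have orthonormal columns, that $U^\top V=\rho$, and that $Z$ is orthogonal to $U$ and $V$.

If $p=m$, take $X=U$, so that $\ker X^\top S=\operatorname{col}[V,Z]$. Otherwise take $X=[U,Z]$, so that $\ker X^\top S=\operatorname{col}V$. In both cases Lemma A.1(ii) gives $s(XL)=s$. □

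### C.2 Proof of Theorem 4.1

**(a)** Let $s=s(XL)$ and $R=2XL-I$. The first $m$ entries of $\ell(C^{-1/2})$, $\ell(R)$, and $\ell(C^{1/2})$ are $\beta/2$, $s$, and $\alpha/2$. Proposition C.2 gives $2s\le y$ for some $y\in\operatorname{Horn}(\tau,\tau)$. Apply (H1) to the product in (6), and then apply Lemma A.2. This gives $t\le z$ for some $z\in\frac12\operatorname{Horn}(\beta,y,\alpha)$. By (9), $z\in\mathcal P$.

**(b)** Let $z\in\mathcal P$. Weyl's inequality gives $z_m\ge\tau_m+\mu_m\ge0$. By (9), $z\in\operatorname{Horn}(\beta/2,s,\alpha/2)$ for some $s$ with $2s\in\operatorname{Horn}(\tau,\tau)$. Proposition C.2 supplies $X$ with $s(XL)=s$. Work in an orthonormal basis in which $R$ has the form (5).

By (H1), there are real $M_1,M_2$ with
$$\ell(M_1)=\beta/2,\qquad \ell(M_2)=\alpha/2,\qquad \ell(M_1e^\Lambda M_2)=z.$$
Here the orthogonal factors of the middle matrix have been absorbed into its neighbors. Discarding the outer orthogonal polar factors makes $M_1,M_2$ symmetric positive definite. Define
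$$C=M_1^{-2}\oplus M_2^2\oplus\operatorname{diag}(h_{m+1},\dots,h_{n-m}).$$
Its spectrum is $h$. With $M=M_1e^\Lambda M_2$,
$$C^{-1/2}RC^{1/2}=\begin{pmatrix}0&M\\M^{-1}&0\end{pmatrix}\oplus(\pm I_{n-2m}).$$
The log singular values are $\pm z_j$ and zeros. Since $z\ge0$, equation (6) gives $t=z$. □

### C.3 Explicit bounds

*Proof of Corollary 4.2.* Ky Fan's inequality gives $\sum_{j\le k}z_j\le\sum_{j\le k}(\tau_j+\mu_j)$ for all $z\in\mathcal P$. Thus $t$ is weakly majorized by $\tau+\mu$, which implies (1). The choices $\phi=2\log\cosh$ and $\phi=\sinh^2$ give the determinant and trace bounds. Diagonal summands show that $\tau+\mu\in\mathcal P$, so Theorem 4.1(b) gives simultaneous equality. □

*Proof of Theorem 4.3.* Condition (2) says that every $h_j$ lies in $[(1-\eta)c,(1+\eta)c]$. Hence $\mu_1\le\operatorname{artanh}\eta$. For $z\in\mathcal P$ and $i+j=k+1$, Weyl's inequality gives $2z_k\le\tau_i+\tau_j+2\mu_1$. This proves (4). For $k=1$, the addition formula for $\cosh$ turns the right side of (4) into $\kappa(\eta,\sigma)$. Thus $V_{\rm GLS}\preceq V_S\preceq\kappa(\eta,\sigma)V_{\rm GLS}$, and tensoring with $\Omega$ gives (3).

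For equality, set the first $m$ entries of $h$ to $(1+\eta)c$ and the others to $(1-\eta)c$. The summands with spectra $\alpha$ and $\beta$ are then scalar and add to $(2\operatorname{artanh}\eta)I$. For the other two summands, take $\operatorname{diag}(\tau)$ and the same matrix with its first $k$ entries reversed. Their sum has at least $k$ eigenvalues that are at least $\min_{i+j=k+1}(\tau_i+\tau_j)$. Apply Theorem 4.1(b). □

*Proof of Proposition 4.4.* We use the standard derivation of a sector condition from a cycle decomposition, as in Mathieu (2006). The definition of $\tau_1$ gives
$$\sigma=\max_{0\ne z\in\mathbb C^n}\frac{|\operatorname{Im}z^*Sz|}{|z^*Sz|}.$$
Stationarity makes $d_iP_{ij}$ a circulation. It therefore decomposes as $DP=\sum_\zeta w_\zeta P_\zeta$, where $w_\zeta>0$ and $P_\zeta$ is the adjacency matrix of a simple directed cycle, possibly a loop. Taking row sums gives $D=\sum_\zeta w_\zeta I_\zeta$, where $I_\zeta$ projects onto the coordinates of the cycle. Hence $S=\sum_\zeta w_\zeta(I_\zeta-\gamma P_\zeta)$.

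For a cycle of length $k$, the matrix $I_\zeta-\gamma P_\zeta$ is normal, with nonzero eigenvalues $1-\gamma e^{2\pi\mathrm ij/k}$. These lie in the convex cone $\{\omega:\operatorname{Re}\omega\ge0,\ |\operatorname{Im}\omega|\le\sigma_N(\gamma)|\omega|\}$. So does $z^*Sz$, which proves $\sigma\le\sigma_N(\gamma)$. For equality, take uniform $d$, a permutation with one maximizing cycle and otherwise fixed points, and the corresponding eigenvector $z$.

Finally, $|1-\gamma e^{\mathrm i\varphi}|=|e^{-\mathrm i\varphi}-\gamma|\ge|\sin\varphi|$, with equality when $\cos\varphi=\gamma$. Thus $\sigma_N(\gamma)\le\gamma$ and $\sigma_N(\gamma)\to\gamma$. The claims about optimal factors follow from Theorem 4.3, since $\kappa(\eta,\sigma)$ increases with $\sigma$. □

*Proof of Corollary 4.6.* Both errors are centered linear functions of the coefficient error. Apply these linear maps to (3) and take traces. For sharpness, take $A_\star=I$ and $\Omega\ne0$. Then $r_{T,S}=T^2(\operatorname{tr}\Omega)\,z_0^\top V_Sz_0$, and likewise for GLS. Choose $(C,X)$ attaining (4) for $k=1$, and let $z_0$ be a top eigenvector of $V_{\rm GLS}^{-1}V_S$. □

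### C.4 Proof of Theorem 4.5

The vector $t$ is a continuous function of $\operatorname{col}X$, so the maximum exists. Call it $\mathsf E$, and write $\mathsf T=\sum_{j\le k}\tau_j$ and $\mathsf M=\sum_{j\le k}\mu_j$. Corollary 4.2 gives the upper bound and its sharpness. By (6), every design satisfies
$$\|\wedge^k(C^{-1/2}RC^{1/2})\|_2\le e^{\mathsf E},\tag{18}$$
where $\wedge^k$ is the $k$th exterior power. We prove $\mathsf E\ge\mathsf T$ and $\mathsf E\ge\mathsf M-\mathsf T$. Twice the first inequality plus the second gives $3\mathsf E\ge\mathsf T+\mathsf M$.

**First inequality.** Split $S$ orthogonally into the blocks $I_2+\sinh\tau_j\,J$, $j\le m$, and a remainder. Build a design from one line in each plane, adding the remainder space if $p>m$. For the first coordinate line, the block of $XL$ is $\begin{pmatrix}1&\sinh\tau_j\\0&0\end{pmatrix}$.

Rotations of the plane commute with $S$. As in Lemma A.1, a suitable line therefore gives the reflection block $R_j=\begin{pmatrix}0&e^{\tau_j}\\e^{-\tau_j}&0\end{pmatrix}$, and the perpendicular line gives $-R_j^\top$. For the two resulting designs, $RR'$ has eigenvalues $-e^{\pm2\tau_j}$ and ones. Hence $\wedge^k(C^{-1/2}RR'C^{1/2})$ has spectral radius $e^{2\mathsf T}$. By (18), this is at most $e^{2\mathsf E}$.

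**Second inequality.** Write the polar decomposition $R=O|R|$. By (5), $O$ is a symmetric involution with a $p$-dimensional fixed space. Sending $\operatorname{col}X$ to this fixed space defines a continuous self-map of the real Grassmannian. Shrinking $K$ to zero gives a homotopy to the identity. The map thus has degree one modulo two and is surjective.

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $C$ for $h_1,\dots,h_n$. By surjectivity, some design has $Oe_j=e_{n+1-j}$ for all $j\le m$. For $i,j\le k$,
$$e_{n+1-i}^\top C^{-1/2}RC^{1/2}e_j=(h_j/h_{n+1-i})^{1/2}\;e_i^\top|R|e_j .$$
The $k$ smallest eigenvalues of $|R|$ are $e^{-s_1},\dots,e^{-s_k}$, where $s=s(XL)$. Proposition C.2 and Ky Fan's inequality give $\sum_{j\le k}s_j\le\mathsf T$. By interlacing, the displayed $k\times k$ matrix has determinant at least $e^{\mathsf M-\mathsf T}$. Now apply (18).

**Optimality of one third.** Take $n=4$, $p=k=2$, and
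$$S=(I_2+\sinh x\,J)\oplus I_2,\qquad C=(\operatorname{sech}^2x)I_2\oplus I_2 .$$
Then $\mathsf T+\mathsf M=x+2\log\cosh x$. The projection associated with the weighting $S^{-1}$ and the design $S^\top X$ is $(XL)^\top$. By (6), the triples $(S,C,X)$ and $(S^{-1},C^{-1},S^\top X)$ have the same $t$.

The symmetric part of $S^{-1}$ is $C$, and its asymmetry parameters are $(x,0)$. The second triple therefore has no mismatch, and Corollary 4.2 gives $\mathsf E\le x$. Since $x/(x+2\log\cosh x)\to1/3$ as $x\to\infty$, the constant is optimal. □
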